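# Multiobjective stochastic optimization without strong convexity: efficient sets that no estimator recovers

Claude

*Autonomous unpublished manuscript*

**Abstract** Kaňková (2016) studied empirical estimates of the properly efficient set of a multiobjective stochastic program with strongly convex objectives. We ask how much survives under plain convexity, for independent samples and a compact convex feasible set, when every estimator is allowed. For the mean–CVaR problem with three assets, no estimator of the efficient or the properly efficient set is Hausdorff consistent for all smooth densities on a cube. The best worst-case limiting error is exactly half the diameter of the feasible set. With three convex objectives, even iterated limits of estimators can fail to recover the efficient set. In contrast, under a moment condition, a consistent estimator exists if one objective is strictly convex. One also exists for every finite-valued two-stage linear problem on a polytope with deterministic technology and recourse matrices.

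**Keywords** Stochastic multiobjective optimization · Efficient set · Consistency · Lower bound · Baire category

**Mathematics Subject Classification** 90C15 · 90C29 · 62G05

## 1 Introduction

Let $\xi$ be a random vector in $R^s$ with distribution function $F$, let $X\subset R^n$ be nonempty, compact and convex, and let $g_1(x,z),\dots,g_l(x,z)$ be convex in $x$. We consider the problem

$$\text{minimize}\quad f_i(x)=\mathsf E_Fg_i(x,\xi),\quad i=1,\dots,l,\qquad x\in X.\tag{1}$$

The distribution is known only through an independent sample $\xi^1,\dots,\xi^N$. The usual substitute for (1) is the empirical problem

$$\text{minimize}\quad f_i^N(x)=\frac1N\sum_{j=1}^Ng_i(x,\xi^j),\quad i=1,\dots,l,\qquad x\in X.\tag{2}$$

Theorem 1 of Kaňková (2016) treats integrands that are strongly convex in $x$ and Lipschitz in $z$. It states that the properly efficient set of (2) converges to that of (1) in the Hausdorff distance. Her Sects. 5 and 6 suggest that one strongly convex objective suffices, and that somewhat weaker results hold under plain convexity. This matters for both of her applications, two-stage production planning and portfolio selection with CVaR, where strong convexity depends on the unknown distribution.

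Problem (2) itself does not permit such an extension. Take $X=[-1,1]$, $g_1=zx$, $g_2=x^2$ and $\xi$ uniform on $[-1,1]$. The true efficient set is $\{0\}$, while the empirical one is almost surely $[0,1]$ or $[-1,0]$. The real question is whether some other estimator succeeds.

For one objective it does. Near-minimizers with a slowly vanishing tolerance recover the whole solution set [see Chernozhukov et al. (2007) and, for Fréchet means, Blanchard and Jaffe (2025)]. For several objectives, sample average approximation was analysed by Fliege and Xu (2011). Bonnel and Collonge (2014) proved Hausdorff convergence of weakly efficient sets under strict convexity, Vogel (2014) constructed confidence sets, and Li et al. (2026) treated limits of stationary points. Wegel et al. (2025) gave minimax lower bounds at finite sample sizes. To my knowledge, the existence of a consistent estimator of the efficient set of a general convex problem has not been decided.

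We prove the following. The positive statements use the Lipschitz and moment assumption C of Sect. 2.2.

- **Two objectives can rule out consistency.** For the mean–CVaR problem with three assets, the best limiting error that an estimator can guarantee is half the diameter of $X$ (Theorem 4). The distribution on which an estimator fails is fixed and does not vary with $N$.
- **Three objectives can rule out more.** With two objectives one can still estimate a set lying between the properly efficient and the efficient set, and a double limit recovers either set (Theorem 1). With three, the first task can be impossible, and no finite number of limits need recover the efficient set (Theorem 2).
- **Two large classes remain estimable.** One strictly convex objective suffices (Theorem 1). So does a finite-valued two-stage linear structure on a polytope in which only costs and right-hand sides are random (Theorem 3).

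The link between consistency and Baire category is classical [Le Cam and Schwartz (1960), Dembo and Peres (1994)]. Counting successive limits follows the idea of Hansen (2011). The new parts are the examples and the analysis of two-stage problems.

Section 2 collects auxiliary assertions, and Sect. 3 analyses the deterministic problem. General results on estimates are in Sect. 4. Section 5 treats the two applications, and Sect. 6 discusses the scope of the results.

## 2 Definitions and auxiliary assertions

### 2.1 Deterministic multiobjective problems

Let $f=(f_1,\dots,f_l)$ have continuous convex components on $X$. Inequalities between vectors are componentwise.

**Definition 1** A point $x\in X$ is *efficient* if $y\in X$ and $f(y)\le f(x)$ imply $f(y)=f(x)$. The set of efficient points is $\mathcal E(f)$. The set $\mathcal P(f)$ consists of the minimizers of $\langle\lambda,f\rangle$ for weights $\lambda$ with positive components. The set $\mathcal W(f)$ is defined in the same way with nonnegative $\lambda\ne0$.

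By Geoffrion (1968), $\mathcal P(f)$ is the properly efficient set. By separation, $\mathcal W(f)$ is the weakly efficient set. Thus $\mathcal P\subset\mathcal E\subset\mathcal W$.

We write $e(K,K')=\sup_{x\in K}\operatorname{dist}(x,K')$ and $\Delta(K,K')=\max\{e(K,K'),e(K',K)\}$, using the Euclidean norm. Limits of sets refer to $\Delta$, which does not distinguish a set from its closure.

**Proposition 1**

1. For $y\in X$ and $\eta>0$ there is $x\in\mathcal P(f)$ with $f_i(x)\le f_i(y)+\eta$ for all $i$.
2. If $y\in\mathcal E(f)$ and $f(x)\le f(y)$, then $f$ is constant on $[x,y]$.
3. If $x\in\mathcal P(f)$ and $f(y)\le f(x)$, then $y\in\mathcal P(f)$.

*Proof* For $\beta>0$ let $\Phi(u)=\sum_i\exp\{\beta(u_i-f_i(y))\}$, and let $x$ minimize $\Phi\circ f$. Then $f_i(x)\le f_i(y)+\beta^{-1}\log l$. The vector $f(x)$ minimizes $\Phi$ on the convex set $f(X)+R^l_+$. Hence $x$ minimizes $\langle\lambda,f\rangle$ for the positive vector $\lambda=\nabla\Phi(f(x))$. Taking $\beta$ large proves assertion 1.

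In assertion 2, convexity gives $f\le f(y)$ on the segment, and efficiency gives equality. Assertion 3 follows from the definition. □

**Proposition 2** (Fort 1951) Let a map from a complete metric space to the nonempty compact subsets of a compact metric space have a closed graph. Then it is Hausdorff continuous at every point of a dense $G_\delta$ set.

### 2.2 Empirical estimates of the objectives

We use the following assumption.

**C** The functions $g_i$ are measurable in $z$. For almost every $z$, each $g_i(\cdot,z)$ is convex on $X$, bounded in absolute value by $M(z)$ and Lipschitz with constant $M(z)$. Moreover, $\mathsf E_FM(\xi)^q<\infty$ for some $q>1$.

Equip $C(X)^l$ with the maximum norm, and put $\delta_N=1/\log(N+2)$.

**Proposition 3** Under C, almost surely

$$\|f^N-f\|_\infty\le\delta_N\quad\text{for all sufficiently large }N.\tag{3}$$

*Proof* We may assume $q\le2$. For independent centred variables, $\mathsf E|\sum Y_j|^q\le2\sum\mathsf E|Y_j|^q$ (von Bahr and Esseen 1965). With Doob's inequality this gives, for each $x$ and $i$,

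$$P\Big\{\max_{N\le2^{k+1}}N|f_i^N(x)-f_i(x)|>2^kk^{-2}\Big\}\le Ck^{2q}2^{k(1-q)},$$

where $C$ does not depend on $x$. Apply this on a $k^{-2}$-net of $X$ with $O(k^{2n})$ points, and use the Borel–Cantelli lemma. The Lipschitz constants of $f^N$ are almost surely bounded, by the law of large numbers. Hence $\|f^N-f\|_\infty=O(\log^{-2}N)$ almost surely. □

### 2.3 General estimators

**Definition 2** An *estimator* is a sequence $\hat K_N$ of Borel functions of $\xi^1,\dots,\xi^N$ whose values are nonempty compact subsets of $X$. It may depend on the model and on the family of distributions considered.

- It is *consistent* for a set $K$ if $\Delta(\hat K_N,K)\to0$ in probability.
- It is *bracketing* if $e(\mathcal P(f),\hat K_N)+e(\hat K_N,\mathcal E(f))\to0$ in probability.

A *$k$-fold estimator* is an array $\hat K_{N_1,\dots,N_k}$ of such random sets, each depending on finitely many observations. It *recovers* $K$ if the limits in $N_k,\dots,N_1$ exist successively in probability and the last equals $\operatorname{cl}K$.

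The next two propositions adapt the classical arguments for tests. The enumeration in the second goes back to Cover (1973) and Dembo and Peres (1994).

**Proposition 4** Let $\Theta$ be a complete metric space, and let $\theta\mapsto P_\theta$ be continuous in total variation. Let $G\subset\Theta$ be a dense $G_\delta$ set and let $D\subset\Theta$ be dense. Suppose that a real function $u$ satisfies $u\ge A$ on one of these sets and $u\le B$ on the other. Then all bounded statistics $\hat u_N(\xi^1,\dots,\xi^N)$ satisfy

$$\sup_{\theta\in G\cup D}\ \limsup_N\mathsf E_\theta|\hat u_N-u(\theta)|\ge\frac{A-B}2 .$$

*Proof* By symmetry, assume $u\ge A$ on $G$. Let $c$ exceed the left side. The functions $\theta\mapsto\mathsf E_\theta\hat u_N$ are continuous, so the sets

$$\{\theta:\mathsf E_\theta\hat u_N\ge A-c\text{ for all }N\ge k\},\qquad k\ge1,$$

are closed. They cover $G$. By Baire's theorem one of them has an interior point, and therefore contains a point of $D$. At that point we obtain $A-c\le B+c$. □

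Let $\mathcal F\subset C(X)^l$ be closed, and let $\Gamma$ map $\mathcal F$ to nonempty compact subsets of $X$. Call $\Gamma$ *fragmented* if, for each $\varepsilon>0$, every nonempty closed $Z\subset\mathcal F$ has a nonempty relatively open subset on which $\Gamma$ oscillates by at most $\varepsilon$.

**Proposition 5** If $\Gamma$ is fragmented, there are Borel maps $\Gamma_N$ on $C(X)^l$ such that $\Gamma_N(f^N)\to\Gamma(f)$ whenever $f\in\mathcal F$ and (3) holds.

*Proof* Fix $\varepsilon$. Call a subset of $\mathcal F$ coverable if it lies in a countable union of closed sets, each of oscillation at most $\varepsilon$. The union $O$ of all coverable open subsets of $\mathcal F$ is coverable, by separability. Suppose $Z=\mathcal F\setminus O$ is nonempty. Then some open $U$ meets $Z$ and has oscillation at most $\varepsilon$ on $Z\cap\operatorname{cl}U$. This $U$ is coverable, a contradiction.

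For each $k\ge1$ we can therefore write $\mathcal F=\bigcup_jC_{k,j}$, with nonempty closed sets of oscillation at most $2^{-k}$. Choose a value $K_{k,j}$ of $\Gamma$ on each. Given $f^N$, let $K_k=K_{k,j}$ for the least $j$ with $\operatorname{dist}(f^N,C_{k,j})\le\delta_N$, taking $j=1$ if there is none. Put $\Gamma_N(f^N)=K_m$, where $m\le N$ is the largest index such that

$$\Delta(K_i,K_{i+1})\le2^{1-i}\quad\text{for all }i<m.$$

For fixed $k$, closedness and (3) show that the selected $j$ is eventually the least index with $f\in C_{k,j}$. Hence eventually $\Delta(K_i,\Gamma(f))\le2^{-i}$ for all $i\le k$. Then $m\ge k$ and $\Delta(K_m,\Gamma(f))\le5\cdot2^{-k}$. □

## 3 Multiobjective problems without strong convexity: problem analysis

In this section $X$ is a polytope. Let $\mathcal H\subset R^n$ be a finite set containing the normals of a system of inequalities that defines $X$. Call $v,w\in R^n$ *conformal* if $\langle u,v\rangle\langle u,w\rangle\ge0$ for all $u\in\mathcal H$.

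If $v,w$ are conformal and $x,\,x+v+w\in X$, then the parallelogram $x+[0,1]v+[0,1]w$ lies in $X$. Let $\mathcal F_{\mathcal H}$ be the set of $f\in C(X)^l$ with convex components such that, for all these $x,v,w$,

$$f(x+v)+f(x+w)\le f(x)+f(x+v+w).\tag{4}$$

This set is closed. Inequality (4) is familiar for separable convex functions [see Murota et al. (2004)]. It also holds for recourse functions.

**Proposition 6** Let $W$ have full row rank, and let $\mathcal H$ contain the rows of $B^{-1}T$ for every basis $B$ of $W$. If

$$Q(x)=\min\{\langle p,y\rangle:Wy=h-Tx,\ y\ge0\}$$

is finite on $X$, then $Q$ satisfies (4), whatever $p$ and $h$ are.

*Proof* At each $x\in X$ some basis is both primal and dual feasible, and dual feasibility does not involve $x$. Thus $X$ is covered by finitely many polyhedra $\{B^{-1}(h-Tx)\ge0\}$ on which

$$Q(x)=\langle p_B,B^{-1}(h-Tx)\rangle.\tag{5}$$

Put $\psi(a,b)=Q(x+av+bw)$ on $[0,1]^2$. This function is continuous and convex. It is affine on the cells of a finite arrangement of lines $\kappa a+\kappa'b=\text{const}$. By conformality we can take $\kappa,\kappa'\ge0$.

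For all but finitely many $b$, increasing $a$ crosses these lines one at a time. At each crossing, continuity and convexity force $\nabla\psi$ to jump by a nonnegative multiple of $(\kappa,\kappa')$. So $\partial\psi/\partial b$ is nondecreasing in $a$. Integration in $b$ and continuity show that $\psi(a,1)-\psi(a,0)$ is nondecreasing on $[0,1]$. This gives (4). □

The efficient set need be neither upper nor lower semicontinuous on $\mathcal F_{\mathcal H}$. It has the following weaker stability.

**Proposition 7** On $\mathcal F_{\mathcal H}$ we have $\operatorname{cl}\mathcal P(f)=\operatorname{cl}\mathcal E(f)$, and the map $f\mapsto\operatorname{cl}\mathcal E(f)$ is fragmented.

*Proof* Fix $\varepsilon>0$ and a nonempty closed $Z\subset\mathcal F_{\mathcal H}$. For each subspace $V=\bigcap_{u\in\mathcal H'}u^\perp$ with $\mathcal H'\subset\mathcal H$, define

$$R_V(f)=\{(x,y)\in X^2:\ y-x\in V,\ f\text{ is constant on }[x,y]\}.$$

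These finitely many maps have nonempty values and closed graphs. By Proposition 2, their restrictions to $Z$ have a common point of continuity $f^0$.

*Step 1.* There is $\eta>0$ with the following property. Let $f,f'\in Z$ be within $\eta$ of $f^0$, let $f'$ be constant on $[x',y']$, and let $x\in X$ satisfy $\|x-x'\|\le\eta$. Then

$$f(y)\le f(x)\quad\text{for some }y\in X\text{ with }\|y-y'\|\le\varepsilon.\tag{6}$$

Otherwise there are counterexamples with $f^k,f'^k\to f^0$, $x_k,x_k'\to x^0$ and $y_k'\to y^0$. The limit $f^0$ is constant on $[x^0,y^0]$. Put $d=y^0-x^0$, and let $V$ correspond to $\mathcal H'=\{u\in\mathcal H:\langle u,d\rangle=0\}$. By continuity of $R_V$, there are $(a_k,b_k)\in R_V(f^k)$ tending to $(x^0,y^0)$.

Choose $\gamma\in(0,1)$ with $\gamma\|d\|<\varepsilon$, and put

$$w_k=(1-\gamma)(b_k-a_k),\qquad v_k=b_k-x_k-w_k.$$

For $u\in\mathcal H'$ we have $\langle u,w_k\rangle=0$. For the other $u\in\mathcal H$,

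$$\langle u,v_k\rangle\langle u,w_k\rangle\to\gamma(1-\gamma)\langle u,d\rangle^2>0.$$

So $v_k,w_k$ are eventually conformal. Then $y_k=x_k+w_k$ lies in $X$, and (4) gives

$$f^k(y_k)+f^k(b_k-w_k)\le f^k(x_k)+f^k(b_k).$$

Since $b_k-w_k\in[a_k,b_k]$, it follows that $f^k(y_k)\le f^k(x_k)$. As $y_k\to y^0-\gamma d$, property (6) holds for large $k$, a contradiction.

*Step 2.* Let $U=\{f\in Z:\|f-f^0\|_\infty<\eta\}$. If $f^k\to f'$ in $U$ and $y'\in\mathcal E(f')$, then

$$\limsup_k\operatorname{dist}(y',\mathcal P(f^k))\le\varepsilon.\tag{7}$$

Pass to a subsequence that attains the upper limit. By Proposition 1, choose $x_k\in\mathcal P(f^k)$ with $f^k_i(x_k)\le f^k_i(y')+1/k$ for all $i$. Along a further subsequence $x_k\to x'$. Then $f'(x')\le f'(y')$, so $f'$ is constant on $[x',y']$. For large $k$, Step 1 gives $y_k$ within $\varepsilon$ of $y'$ with $f^k(y_k)\le f^k(x_k)$. These points are properly efficient, which proves (7).

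Applying (7) to $Z=\{f\}$ and every $\varepsilon$ shows that the two closures agree.

*Step 3.* For $p\in X$ put $u_p(f)=\operatorname{dist}(p,\mathcal E(f))$, and let $u_p^*$ be its upper semicontinuous envelope on $U$. By (7),

$$u_p\le u_p^*\le u_p+\varepsilon.$$

In any nonempty open $U'\subset U$, the set $\{u_p^*<\inf_{U'}u_p^*+\varepsilon\}$ is nonempty and open. On it, $u_p$ oscillates by at most $2\varepsilon$. Shrink $U$ in this way successively for all $p$ in a finite $\varepsilon$-net of $X$. Since $\Delta(\mathcal E(f),\mathcal E(f'))=\sup_{p\in X}|u_p(f)-u_p(f')|$, the efficient set oscillates by at most $4\varepsilon$ on the resulting set. □

## 4 Multiobjective problems without strong convexity: empirical estimates

For $0\le\varepsilon\le1$ let $\Lambda_\varepsilon=\{\lambda:\sum_i\lambda_i=1,\ \lambda_i\ge\varepsilon/l\}$, and put

$$S_N(\varepsilon)=\{x\in X:\langle\lambda,f^N(x)\rangle\le\min_X\langle\lambda,f^N\rangle+2\delta_N\text{ for some }\lambda\in\Lambda_\varepsilon\}.$$

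For $l=2$, let $v_{1,N}$ be the minimum of $f_1^N$ over $\{f_2^N\le\min_X f_2^N+2\delta_N\}$, and define $v_{2,N}$ symmetrically. Put

$$T_N(\varepsilon)=\{x\in S_N(0):f_i^N(x)\le v_{i,N}+\varepsilon,\ i=1,2\},$$

replacing this set by $X$ if it is empty. Our first theorem records what these relaxations achieve.

**Theorem 1** Under C, the following hold almost surely.

1. $\lim_{\varepsilon\downarrow0}\lim_NS_N(\varepsilon)=\operatorname{cl}\mathcal P(f)$.
2. If $l=1$, or if $\sum_if_i$ is strictly convex, then $S_N(\sqrt{\delta_N})\to\operatorname{cl}\mathcal P(f)=\operatorname{cl}\mathcal E(f)$.
3. If $l=2$, then $\lim_{\varepsilon\downarrow0}\lim_NT_N(\varepsilon)=\mathcal E(f)$, and $T_N(\sqrt{\delta_N})$ is bracketing.

*Proof* Assume (3). Let $S(\varepsilon)$ be the set of minimizers of $\langle\lambda,f\rangle$ with $\lambda\in\Lambda_\varepsilon$. For large $N$ it is contained in $S_N(\varepsilon)$, for all $\varepsilon$. Every point of $S_N(\varepsilon)$ is $4\delta_N$-optimal for such a weight. By compactness, $S_N(\varepsilon)\to S(\varepsilon)$. As $\varepsilon\downarrow0$, these sets increase to $\mathcal P(f)$. This proves assertion 1, and assertion 2 for $l=1$.

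Let $\Sigma=\sum_if_i$ be strictly convex. Let $x\in S_N(\sqrt{\delta_N})$ have weight $\lambda$, and let $x^\lambda$ minimize $\langle\lambda,f\rangle$. Then

$$\frac{\sqrt{\delta_N}}{l}\Big[\Sigma(x)+\Sigma(x^\lambda)-2\Sigma\Big(\frac{x+x^\lambda}2\Big)\Big]\le4\delta_N.$$

By strict convexity and compactness, $\|x-x^\lambda\|\to0$ uniformly. Together with $S(\sqrt{\delta_N})\subset S_N(\sqrt{\delta_N})$, this gives convergence to $\operatorname{cl}\mathcal P(f)$. By Proposition 1, each efficient point is joined to $\operatorname{cl}\mathcal P(f)$ by a segment on which $f$ is constant. Such a segment is a point, so the closures agree.

Now let $l=2$. We have $v_{1,N}\to v_1:=\min\{f_1(x):x\in\arg\min f_2\}$, and similarly $v_{2,N}\to v_2$. A point of $\mathcal W\setminus\mathcal P$ minimizes one of the objectives. Consequently the compact sets

$$T(\varepsilon)=\{x\in\mathcal W(f):f_i(x)\le v_i+\varepsilon,\ i=1,2\}$$

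decrease to $T(0)=\mathcal E(f)$.

For fixed $\varepsilon>0$, all cluster points of $T_N(\varepsilon)$ lie in $T(\varepsilon)$. Points of $T(\varepsilon)$ that satisfy both inequalities strictly eventually belong to $T_N(\varepsilon)$. They are dense in $T(\varepsilon)$, since an inefficient minimizer of $f_i$ can be moved towards an efficient one. Hence $T_N(\varepsilon)\to T(\varepsilon)$.

Finally, let $x\in\mathcal P(f)$ have weight $\lambda$. Every $y$ in the set defining $v_{1,N}$ satisfies

$$\lambda_1(f_1(x)-f_1(y))\le\lambda_2(f_2(y)-f_2(x))\le4\lambda_2\delta_N.$$

So $f_1^N(x)\le v_{1,N}+O(\delta_N)$, and likewise for $f_2^N$. Thus $x\in T_N(\sqrt{\delta_N})$ eventually. All cluster points of these sets lie in $T(0)$, and compactness gives bracketing. □

Both parts of assertion 3 fail with three objectives, for every method.

**Theorem 2** There is a problem (1) with $X=[0,1]^3$, $l=3$ and $s=1$, whose integrands are bounded, convex in $x$ and Lipschitz in $(x,z)$, with the following properties.

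1. No estimator is bracketing for all absolutely continuous distributions on $[0,2]$.
2. For every $k$, no $k$-fold estimator recovers $\mathcal E(f)$ for all these distributions.

*Proof* Write $x=(t,y,v)$. Let $U\subset(-1,2)$ be an open interval. Let $m(y,v)$ be convex and nondecreasing in both variables, with values in $[0,1]$ on the unit square. Define the *block*

$$\psi_{U,m}(x)=\int_0^1\max\{|t-\sigma|,\ \operatorname{dist}(\sigma,R\setminus U)\,m(y,v)\}\,d\sigma.$$

It is convex on $R^3$ and 1-Lipschitz in $t$. If $t\notin U$, it is independent of the value $m\in[0,1]$. If $t\in U\cap[0,1]$, it is strictly increasing in that value, as is seen from $\sigma$ near $t$.

Put $m_k=(v+(y-1)/k)^+$ for $k\ge1$. Choose nonempty open intervals $U_a$, indexed by the finite sequences $a$ of natural numbers, as follows. Let $U_\emptyset=(-1,2)$, and let all the others lie in $(0,1)$. The intervals of the one-step extensions of $a$ are disjoint and have their closures in $U_a$. We use three kinds of blocks:

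- (A) $U=U_a$ and $m=m_{|a|+1}$, where $|a|$ is the length of $a$;
- (B) $U=(0,2)$ and $m=(1+v)/2$;
- (C) $U=(2^{-j-1},2^{-j+1})$ and $m=y$, for $j\ge0$.

Enumerate all of them as $\psi^1,\psi^2,\dots$, put $I_r=(2^{-r},2^{1-r})$, and set

$$g_1=t,\qquad g_2=-2t+\sum_r\operatorname{dist}(z,R\setminus I_r)\,\psi^r(x),\qquad g_3=-v.$$

The blocks are uniformly bounded and uniformly Lipschitz on $X$, and the $I_r$ are disjoint. So the integrands have the stated properties.

Given weights $\theta_r\in[0,1]$, let $P_\theta$ have density $\theta_r$ on $I_r$, with its remaining mass uniform on $(1,2)$. This law is continuous in total variation for the product topology on the weights, and

$$f_2=-2t+\sum_r4^{-r-1}\theta_r\psi^r.$$

For fixed $t$ the minimum of $f_2$ is $H(t)=f_2(t,0,0)$, and $H$ is strictly decreasing. Call a block *active* at $t$ if its weight is positive and $t\in U$. We need one observation.

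(∗) If the blocks active at $t$ form a nonempty finite family of kind (A), then no point $(t,y,v)$ with $y>0$ is efficient.

Let $k$ be the largest index of the functions $m_k$ that occur. If $m_k(y,v)>0$, replacing $y$ by $0$ lowers $f_2$. If $m_k(y,v)=0$, then $v<1/k$, and the point $(t,0,1/k)$ has the same $f_1,f_2$ and a smaller $f_3$. This proves (∗).

Below, $Y(K)$ is the supremum of the coordinate $y$ over a set $K$. It is bounded and 1-Lipschitz for $\Delta$.

*Assertion 1.* Give weight one to block (B) and to the block (A) with $a=\emptyset$. Give weight zero to the other blocks (A), and let the weights of the blocks (C) vary in $[0,1]^{\mathbb N}$. Let $G$ be the set where all these weights are positive, and let $D$ be its complement. Then $G$ is a dense $G_\delta$ set and $D$ is dense.

On $G$, the function $f_2$ is strictly increasing in $y$ for $t>0$, and (∗) applies at $t=0$. Hence $Y(\mathcal E(f))=0$.

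Suppose that the $j$th block (C) has weight zero. No block (C) is then active at $t^*=2^{-j}$. Let $\tilde f(t,v)$ arise from $f_2$ by setting $y=v=0$ in every block except (B). This function is convex on $R^2$. It is at most $f_2$ on $X$, with equality at $x^*=(t^*,1,0)$.

Moreover, $\tilde f$ is strictly decreasing in $t$, and $\tilde f(t^*,\cdot)$ is strictly increasing on $[-1,1]$. So any subgradient at $(t^*,0)$ has the form $(-\lambda_1,\lambda_3)$ with $\lambda_1,\lambda_3>0$. Therefore $x^*$ minimizes $\lambda_1f_1+f_2+\lambda_3f_3$, and $Y(\mathcal P(f))=1$ on $D$.

A bracketing estimator would have $Y(\hat K_N)\to0$ on $G$ and $Y(\hat K_N)\to1$ on $D$. This contradicts Proposition 4.

*Assertion 2.* Let $\mathcal T$ be a tree, that is, a nonempty set of finite sequences closed under taking initial segments. Give weight one to the blocks (A) with $a\in\mathcal T$, and weight zero to all other blocks.

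The sequences $a\in\mathcal T$ with $t\in U_a$ form a chain. If $\mathcal T$ has no infinite branch, this chain is finite for every $t$. Then (∗) gives $Y(\mathcal E(f))=0$.

If $\mathcal T$ has an infinite branch, take $t$ in all the intervals along it. We have $f_2(t,1,0)=H(t)$. Suppose $f(t',y',v')\le f(t,1,0)$. Since $H$ is strictly decreasing, $t'=t$ and $f_2(t,y',v')=H(t)$. Thus $m_k(y',v')=0$ for every $k$, so $v'=0$. Hence $(t,1,0)$ is efficient and $Y(\mathcal E(f))=1$.

If a $k$-fold estimator recovered $\mathcal E(f)$, bounded convergence would give

$$\mathbf 1\{\mathcal T\text{ has an infinite branch}\}=\lim_{N_1}\cdots\lim_{N_k}\mathsf E_{\mathcal T}Y(\hat K_{N_1,\dots,N_k}).$$

Each expectation is continuous in $\mathcal T$ for the product topology, so the right side is a Borel function. But the set of trees with an infinite branch is not Borel (Kechris 1995, Theorem 27.1). □

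## 5 Applications: analysis of two examples

### 5.1 Two-stage linear problems

Let $X$ be a polytope and

$$g_i(x,z)=\langle c_i,x\rangle+\min\{\langle p_i,y\rangle:W_iy=h_i-T_ix,\ y\ge0\}.\tag{8}$$

The vector $z$ collects all $c_i,p_i,h_i$. The matrices $T_i,W_i$ are deterministic, and each $W_i$ has full row rank. With slack variables, the objectives of Kaňková's production planning example take this form.

**Theorem 3** For every model (8) there is an estimator that converges almost surely to $\operatorname{cl}\mathcal E(f)=\operatorname{cl}\mathcal P(f)$ for every $F$ such that

- the functions $g_i(\cdot,\xi)$ are almost surely finite on $X$, and
- $\mathsf E_F\|\xi\|^q<\infty$ for some $q>2$.

If the second-stage costs $p_i$ are deterministic, $q>1$ suffices.

*Proof* By (5), assumption C holds with $M(z)=C(1+\|z\|^2)$. For deterministic $p_i$ it holds with $M(z)=C(1+\|z\|)$.

Let $\mathcal H$ contain the normals defining $X$ and the rows of all matrices $B^{-1}T_i$, where $B$ is a basis of $W_i$. This set does not depend on $F$. Inequality (4) is preserved by expectation and by adding linear functions. Hence Proposition 6 gives $f\in\mathcal F_{\mathcal H}$. The assertion now follows from Propositions 3, 5 and 7. □

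### 5.2 Portfolio selection

Let $X=\{x\in R^3_+:x_1+x_2+x_3=1\}$, and let $\xi$ be the vector of losses of three assets. Fix $\alpha\in(0,1)$. The first objective is the mean loss $\mathsf E_F\langle\xi,x\rangle$. The second is either

$$\mathsf E_F\langle\xi,x\rangle^+\qquad\text{or}\qquad\mathrm{CVaR}_\alpha(x)=\min_{r\in R}\Big\{r+\frac{\mathsf E_F(\langle\xi,x\rangle-r)^+}{1-\alpha}\Big\}.\tag{9}$$

The first choice is a simple recourse function with one random technology row.

**Theorem 4** Make either choice in (9), and let $K(F)$ be either the efficient or the properly efficient set. Then

$$\inf_{(\hat K_N)}\ \sup_F\ \limsup_{N\to\infty}\mathsf E_F\,\Delta(\hat K_N,K(F))=\frac1{\sqrt2}=\frac12\operatorname{diam}X.$$

The infimum is over all estimators, and the supremum is over all distributions on $[-4,4]^3$. The value is unchanged if $F$ must have a $C^\infty$ density and a certain known mean vector, which depends only on $\alpha$.

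*Proof* *Upper bound.* The empirical objectives converge uniformly by Proposition 3. For CVaR, apply it to the variables $(x,r)$ with $|r|\le4$. Let $a_N$ be a measurable minimizer of the sum of the empirical objectives. Then $\operatorname{dist}(a_N,K(F))\to0$ almost surely.

Put $\hat K_N=(a_N+X)/2$. Every point of $X$ is within $1/\sqrt2$ of this set, and every point of this set is within $1/\sqrt2$ of $a_N$. The upper bound follows by bounded convergence.

*The distributions.* Write $t=x_3$ and $y=x_2$. Identify $z\in R^3$ with the affine function $\langle z,\cdot\rangle$ on $X$. Fix $\tau\in(0,1/2)$. For $j\ge0$ put

$$t_j=\tau(1-2^{-j}),\qquad h_j=\tau2^{-j-2},\qquad\sigma_j=t_j+h_j.$$

The interval $[t_j,t_{j+1}]$ has midpoint $\sigma_j$ and half-length $h_j$.

Let $\zeta_0,\zeta_1,\zeta_2$ be independent, with an even $C^\infty$ density that is positive exactly on $(-1,1)$. Let $\nu_j$ be the law of the random affine function

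$$L_j=(2+\zeta_0)\big(\sigma_j-t+h_j(\zeta_1+\zeta_2y)\big).$$

Its coefficient vector is a diffeomorphic image of $\zeta$. Thus $\nu_j$ has a $C^\infty$ density, supported in $[-4,4]^3$.

Put $\phi_j(t,y)=\mathsf EL_j^+$. The function $\phi_j(\cdot,0)$ is convex and continuously differentiable. Its derivative lies in $[-2,0)$ for $t<t_{j+1}$, and the function vanishes for $t\ge t_{j+1}$. By the symmetry of $\zeta_2$,

$$\phi_j(t,y)-\phi_j(t,0)=\mathsf E\big(h_j|\zeta_2|y-|\sigma_j-t+h_j\zeta_1|\big)^+.\tag{10}$$

This difference is positive if $t\in[t_j,t_{j+1}]$ and $y>0$. It is zero if $|t-\sigma_j|\ge2h_j$.

Let $\pi$ and $\rho$ have $C^\infty$ densities and means $(3,3,1)$ and $(1,1,1)$, with supports within distance $1/2$ of their means. Under these laws every portfolio has a positive loss, with mean $3-2t$ and $1$ respectively. Write $\check\nu$ for the image of a law $\nu$ under $z\mapsto-z$, and put

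$$\mu_j=\tfrac14(\nu_j+\check\nu_j+\pi+\check\pi),\qquad\mu=\tfrac12(\rho+\check\rho).$$

Since $\mathsf E(-L_j)^+=\phi_j-2(\sigma_j-t)$, we obtain

$$\int\langle z,x\rangle^+\,\mu_j(dz)=\tfrac12\phi_j(t,y)+\tfrac14(3-2\sigma_j).\tag{11}$$

Choose $c_j>0$ with $\sum c_j\le1$, so small that $c_j$ times the density of $\mu_j$ has $C^j$ norm at most $2^{-j}$. Let $\beta=\min\{\alpha,1-\alpha\}$. For $\theta\in\Theta=[0,1]^{\{0,1,\dots\}}$ define

$$P_\theta=\beta\Big[\sum_jc_j\theta_j\mu_j+\Big(1-\sum_jc_j\theta_j\Big)\mu\Big]+\Big(1-\alpha-\frac\beta2\Big)\rho+\Big(\alpha-\frac\beta2\Big)\check\pi.$$

These laws have $C^\infty$ densities and depend continuously on $\theta$ in total variation.

The law in brackets is symmetric. Consequently the mean of $P_\theta$ depends only on $\alpha$, and the mean loss is a strictly increasing affine function of $t$. Also, $P_\theta\{\langle\xi,x\rangle>0\}=1-\alpha$ for every $x\in X$. Hence $r=0$ is optimal in (9), and the two risk objectives differ by the factor $1-\alpha$.

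Increasing affine transformations of the objectives change neither $\mathcal E$ nor $\mathcal P$. By (11), both problems reduce to minimizing

$$t\qquad\text{and}\qquad\Phi(t,y)=\sum_jc_j\theta_j\phi_j(t,y).$$

The function $H(t)=\Phi(t,0)$ is convex and continuously differentiable, and $\Phi\ge H\ge0$.

*The efficient sets.* Let $S=\{x\in X:y=0,\ t\le\tau\}$. Consider three dense subsets of $\Theta$.

(a) Let $G$ be the $G_\delta$ set where all $\theta_j>0$. Then $H>0$ on $[0,\tau)$. Since $\tau-\sigma_j=3h_j$, we have $\Phi=0$ for $t\ge\tau$. So the whole segment $\{t=\tau\}$ is efficient. On the other hand, $H'(\tau)=0$. A minimizer of $\lambda_1t+\lambda_2\Phi$ with positive weights therefore has $t<\tau$, and then $y=0$ by (10). Thus $\mathcal P\subset S$.

(b) Let $D_1$ be the set where, for some $k$, exactly $\theta_0,\dots,\theta_k$ are positive. The point $(t_{k+1},0)$ has $\Phi=0$, so it dominates all points with larger $t$. By (10), a point $(t,y)$ with $t\le t_{k+1}$ and $y>0$ is dominated by $(t,0)$. Thus $\mathcal E\subset S$.

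(c) Let $D_2$ be the set where, for some $k\ge1$, exactly $\theta_{k-1}$ and $\theta_k$ vanish. For every other $j$ we have $|t_k-\sigma_j|\ge2h_j$. So $\Phi(t_k,\cdot)=H(t_k)$, and $H'(t_k)<0$. The whole segment $\{t=t_k\}$ minimizes $-H'(t_k)t+\Phi$, and is properly efficient.

*Lower bound.* Let $b=(0,1,0)$. Its distance from $S$ is at least $\sqrt2(1-\tau)$. Its distance from the segments in (a) and (c) is at most $\sqrt2\,\tau$.

Apply Proposition 4 with $\hat u_N=\operatorname{dist}(b,\hat K_N)$ and $u(\theta)=\operatorname{dist}(b,K(P_\theta))$. Use $G$ and $D_1$ for the efficient set, and $G$ and $D_2$ for the properly efficient set. Since $|\hat u_N-u(\theta)|\le\Delta(\hat K_N,K(P_\theta))$, we get the lower bound $(1-2\tau)/\sqrt2$. Now let $\tau\downarrow0$. □

**Remark 1** For CVaR the same value holds with the budget constraint $\sum x_i\le1$ used by Kaňková, for distributions on $[-9,9]^3$. Subtract 5 from every loss in the construction. Both objectives are then negative off the origin and positively homogeneous, so efficient portfolios are fully invested. On those portfolios the objectives change only by a constant.

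## 6 Conclusion: discussion

Under our moment conditions, and with a different estimator, the consistency theorem of Kaňková (2016) extends to problems with one strictly convex objective. It also extends to finite-valued two-stage linear problems on polytopes with deterministic matrices. It does not extend to all convex problems. One random technology row can already make every estimator as bad, in the worst case, as a half-size copy of $X$ placed around a single efficient point.

Properly efficient outcomes are dense among efficient outcomes, so the two notions are often used interchangeably. In the decision space they behave very differently. In case (a) above their distance is almost the diameter of $X$. Under C, two limits always recover the properly efficient set, while for three objectives no finite number of limits need recover the efficient set.

The negative results concern sets of decisions, and they use specially constructed distributions. They do not assert failure for typical distributions, or for the efficient frontier in the objective space. The positive results give no rates. Theorem 3 is an existence statement, and finding a practical estimator with the same guarantee remains open.

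## References

Blanchard M, Jaffe AQ (2025) Fréchet mean set estimation in the Hausdorff metric, via relaxation. Bernoulli 31:432–456

Bonnel H, Collonge J (2014) Stochastic optimization over a Pareto set associated with a stochastic multi-objective optimization problem. J Optim Theory Appl 162:405–427

Chernozhukov V, Hong H, Tamer E (2007) Estimation and confidence regions for parameter sets in econometric models. Econometrica 75:1243–1284

Cover TM (1973) On determining the irrationality of the mean of a random variable. Ann Stat 1:862–871

Dembo A, Peres Y (1994) A topological criterion for hypothesis testing. Ann Stat 22:106–117

Fliege J, Xu H (2011) Stochastic multiobjective optimization: sample average approximation and applications. J Optim Theory Appl 151:135–162

Fort MK (1951) Points of continuity of semi-continuous functions. Publ Math Debrecen 2:100–102

Geoffrion AM (1968) Proper efficiency and the theory of vector maximization. J Math Anal Appl 22:618–630

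Hansen AC (2011) On the solvability complexity index, the $n$-pseudospectrum and approximations of spectra of operators. J Am Math Soc 24:81–124

Kaňková V (2016) A remark on multiobjective stochastic optimization via strongly convex functions. Cent Eur J Oper Res 24:309–333

Kechris AS (1995) Classical descriptive set theory. Springer, New York

Le Cam L, Schwartz L (1960) A necessary and sufficient condition for the existence of consistent estimates. Ann Math Stat 31:140–150

Li Y, Wang L, Chen X (2026) An adaptive projected-gradient algorithm for sample-average approximations of stochastic multi-objective optimization. arXiv:2609.02722

Murota K, Saito H, Weismantel R (2004) Optimality criterion for a class of nonlinear integer programs. Oper Res Lett 32:468–472

Vogel S (2014) Random approximations in multiobjective optimization. Preprint M 14/12, Technische Universität Ilmenau

von Bahr B, Esseen CG (1965) Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. Ann Math Stat 36:299–303

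Wegel T, Kovačević F, Ţifrea A, Yang F (2025) Learning Pareto manifolds in high dimensions: how can regularization help? arXiv:2503.08849
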